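# Minimax Rates for Testing the Markov Order of a Genome from NGS Reads of Unknown Strand

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a Markov chain (MC) model for a genome of length $G$ can be tested from unassembled next generation sequencing (NGS) reads. If all reads come from one strand, the accuracy is of order $G^{-1/2}$. In shotgun data, however, the strand of a read is unknown.

We determine the cost of this missing information for error-free, uniformly placed reads of length $\beta$, near a positive MC that is invariant under reverse complementation. Suppose that the coverage is at least one and $6(r+2)\le\beta\le\sqrt G$. At bounded coverage, the minimax separation between orders $r$ and $r+1$ has exact order $(G\beta)^{-1/4}$. The same holds at arbitrarily high coverage if $\beta\le(1-\eta)\log G/H_1$, where $H_\alpha$ is the Rényi entropy rate and $\eta>0$ is fixed.

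For $\beta\sim\lambda\log G$ and at least $G\log^2G$ reads, the separation is $G^{-1/2+\kappa/4+o(1)}$, where $\kappa$ is the positive part of $\min_{1\le\alpha\le2}\{\alpha-\lambda(\alpha-1)H_\alpha\}$. The lower bound holds for any number of reads. The exponent $1/2$ is therefore recovered only at the read length $2\log G/H_2$, which is also the threshold for assembling the genome.

## 1 Introduction

Alignment-free comparison of genomes needs a background model for word counts. The usual model is an MC, whose order and transition probabilities often have to be inferred from unassembled reads.

For one long sequence, order $k-2$ can be tested with the Chi-square statistic of Hoel (1954), computed from words of length $k$. Ren et al. (2015) studied the analogous statistic $S_k^R$ for reads. Under homogeneous Lander–Waterman sampling with coverage $c$, they found that its null distribution is only rescaled, by the effective coverage $d=c+1$. Wan et al. (2020) gave corresponding confidence intervals for transition probabilities. These results suggest that working without an assembly costs only a constant factor, and that the accuracy remains $G^{-1/2}$.

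The limit theorem of Ren et al. treats every read as a piece of the same strand. For their dissimilarity measures, they allow for both strands by pooling the reads with their complements. We ask how much accuracy any method can retain when the strand is unknown. The difficult case is that of two strands with nearly the same law. This is a natural case to study, because a word and its reverse complement have similar frequencies in long genomic sequences (Prabhu, 1993).

Two lines of earlier work are close to this question. The first concerns mixtures, where fourth-root rates appear when two components merge (Chen, 1995; Wu and Zhou, 2019). Zhang and Weinberger (2022) considered $n$ Gaussian observations whose common mean is multiplied by a hidden sign that flips with probability $q$. In fixed dimension they obtained the rate $(q/n)^{1/4}$, up to a logarithmic factor. We borrow their device of averaging within blocks before forming second moments. Their signs, however, form an MC by assumption and are independent of the noise. Overlapping reads reveal each other's orientation, and the uncertainty that remains is created by repeats in the sequence under study.

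The second line concerns assembly. Repeats permit rearrangements that preserve all word counts (Ukkonen, 1992; Pevzner, 1995). For random sequences these were analysed by Arratia et al. (1996, 2000), in the later paper through Euler circuits of random pairings. Motahari et al. (2013) showed that the critical read length for assembling an MC is $2\log G/H_2$. Luria and Weinberger (2025) showed that the detection of a single overlap is governed by $\log G/H_1$. Failure of assembly does not by itself limit inference: on a single strand, the accuracy $G^{-1/2}$ is attained with reads of bounded length.

We show that with two strands both thresholds govern inference near a strand-symmetric chain. At high coverage the minimax exponent is $1/4$ below the first threshold and $1/2$ above the second, and we compute it in between. For short reads, and for bounded coverage, we find the rate up to constants. The main step shows that two random genomes with the same two-strand word counts disagree in orientation on close to half of their length. We know of no earlier minimax bounds for this problem.

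The "Methods" section gives the model, the two theorems and the estimators. The "Results" section works out their consequences, and the "Discussion" lists what remains open. The proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Probabilistic modeling of a MC genome and of reads from both strands

Let $\mathcal A=\{A,C,G,T\}$, and let $\bar w$ be the reverse complement of a word $w$. A *palindrome* is a word with $\bar w=w$. Fix $r\ge0$ and put $k=r+2$.

For a stationary MC $P$ of order at most $r+1$, let $P(w)$ be the probability of $w$. The probabilities of the $k$-words determine $P$, and $\|P-Q\|$ denotes Euclidean distance in these coordinates. Fix $p_*>0$. Let $\mathcal P$ be the compact convex set of chains whose $k$-word probabilities are all at least $p_*$, and let $\mathcal P_r\subset\mathcal P$ consist of those of order at most $r$.

The opposite strand follows the chain $\bar P(w)=P(\bar w)$. The map $P\mapsto\bar P$ is an isometry that preserves $\mathcal P$ and $\mathcal P_r$.

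The genome $X$ consists of $G$ letters drawn from $P$, with $G$ known. We observe $M$ reads of length $\beta$, whose starting points are independent and uniform on $\{1,\dots,G-\beta+1\}$. Each read is reverse complemented independently with probability $1/2$. The coverage is $c=M\beta/G$.

Let $\nu(w)$ be the total number of occurrences of $w$ in $X$ and $\bar X$. We call $(\nu(w))_{|w|=\beta}$ the *spectrum*. Given $X$, the reads are independent with law proportional to the spectrum. No amount of sequencing is therefore more informative than the spectrum. The data cannot distinguish $P$ from $\bar P$, so we measure estimation error by
$$\rho(P,Q)=\min\{\|P-Q\|,\|P-\bar Q\|\}.$$

Fix $P_0\in\mathcal P_r$ with $\bar P_0=P_0$ and all $k$-word probabilities greater than $p_*$. Let $\mathcal N=\{P\in\mathcal P:\|P-P_0\|\le1/\log G\}$. The *minimax separation* $\delta^*$ is the infimum of those $\delta$ for which some test of
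$$P\in\mathcal N\cap\mathcal P_r\qquad\text{against}\qquad P\in\mathcal N,\ \ \operatorname{dist}(P,\mathcal P_r)\ge\delta$$
has both error probabilities uniformly at most $0.1$.

Logarithms are natural. Define
$$\phi(\alpha)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}P_0(w)^\alpha .$$
This is the logarithm of a Perron eigenvalue, so it is smooth. The Rényi entropy rates are $H_\alpha=\phi(\alpha)/(1-\alpha)$, and $H_1=-\phi'(1)$ is the Shannon rate. Limits are taken as $G\to\infty$. The letters $C$ and $\gamma$ denote positive constants, independent of $G,M,\beta$ and $P$, that may change from line to line.

**Theorem 1.** *Assume that $6k\le\beta\le\sqrt G$ and $c\ge1$.*

*a) There is an estimator $\hat P$ such that, for every $P\in\mathcal P$, we have $\rho(\hat P,P)\le C(G\beta)^{-1/4}$ with probability at least $0.9$. Consequently $\delta^*=O((G\beta)^{-1/4})$.*

*b) Suppose also that either (i) $c$ is bounded, or (ii) $\beta\le(1-\eta)\log G/H_1$ for a fixed $\eta>0$. Then $\liminf\,(G\beta)^{1/4}\delta^*>0$. In case (ii) this holds even if the spectrum is observed.*

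**Theorem 2.** *Assume that $\beta/\log G\to\lambda\in(0,\infty)$, and let*
$$\kappa=\max\Big\{0,\ \min_{1\le\alpha\le2}\big[\alpha-\lambda(\alpha-1)H_\alpha\big]\Big\}.$$

*a) For any number of reads, and even if the spectrum is observed, $\delta^*\ge G^{-1/2+\kappa/4-o(1)}$.*

*b) If $M\ge G\log^2G$, then $\delta^*\le G^{-1/2+\kappa/4+o(1)}$.*

An estimator with $\rho$-error at most $t$ gives a test with separation $3t$: reject when $\operatorname{dist}(\hat P,\mathcal P_r)>t$. Both upper bounds are obtained in this way, and the lower bounds apply to estimation as well.

### 2.2 Estimating the MC from individual reads

Fix a palindrome $z=ATAT\cdots AT$ of length $k-1$ or $k$. Split $P$ into a symmetric part $s$ and an asymmetry vector $a$:
$$s=\tfrac12(P+\bar P),\qquad a_v=\tfrac12\big(P(zv)-\bar P(zv)\big),\quad v\in\mathcal A^k .$$
We write $s_P$ and $a_P$ when the chain needs to be named. Norms of $s$ refer to words of length $|z|+2k$. Let $\hat s$ be the vector of frequencies of these words in the reads and their reverse complements.

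Let $\ell\ge2k$, and let $u$ be a word of length $\ell+|z|$. Put $F(u)=0$ unless $u$ begins and ends with $z$. If it does, delete $\lfloor\ell/4\rfloor$ letters from each end of $u$. Let $F(u)_v$ be half the difference between the relative frequencies of $zv$ and $\overline{zv}$ in what remains. Thus $F(\bar u)=-F(u)$.

A word $y$ of length $2\ell+|z|$ has two *halves* $u$ and $u'$, its first and last $\ell+|z|$ letters. Define
$$\Phi(y)=\tfrac12\big(F(u)F(u')^T+F(u')F(u)^T\big).$$
Then $\Phi(\bar y)=\Phi(y)$, so $\Phi$ can be evaluated without knowing the strand. Matrix norms are Frobenius norms.

Take $\ell=\lfloor(\beta-|z|)/2\rfloor$, and let $\hat T$ be the average over the reads of $\Phi$ applied to their first $2\ell+|z|$ letters. For a large constant $C_0$, the estimator of Theorem 1 is any $Q\in\mathcal P$ that satisfies
$$\|\hat s-s_Q\|\le C_0G^{-1/2},\tag{1}$$
$$\|\hat T-Q(z)^3a_Qa_Q^T\|\le C_0\beta^{-1/2}\big(\|a_Q\|^2+G^{-1/2}\big).\tag{2}$$
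If there is no such $Q$, the output is arbitrary.

### 2.3 Estimating the MC from overlapping reads

When $\kappa<1$, stretches much longer than a read can be assembled. They are selected for having no repeats, which biases their composition. We control this bias by making the selection invariant under reversal of either half of a stretch.

Put $n=\beta-1$. A *window* is an interval of $2\ell+|z|$ positions whose *extension*, by $n-1$ positions on each side, lies inside the genome. It is *framed* if both of its halves begin and end with $z$. A framed window has four *variants*: the genomes obtained by reverse complementing, in place, neither half, one half or both halves. It is *clean* if, in every variant, every $n$-word that meets the window has $\nu=1$, with $\nu$ computed in that variant.

Let $\hat T_\ell$ be the average of $\Phi\cdot\mathbf 1\{\text{clean}\}$ over all windows. Lemma 7 shows that it can be computed from the reads with probability tending to one.

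Put $\Lambda=G^{1-\kappa}/20$ and fix $\varepsilon>0$. The estimator for Theorem 2 is any $Q\in\mathcal P$ that satisfies (1) and
$$\|\hat T_\ell-Q(z)^3a_Qa_Q^T\|\le G^\varepsilon\Big(\|a_Q\|^2\sqrt{\ell/\Lambda}+(G\ell)^{-1/2}\Big)\tag{3}$$
for all powers of two $\ell\in[\log^2G,\Lambda]$. It uses $P_0$ only through $\kappa$.

## 3 Results

### 3.1 The three regimes of read length

The expression minimized in Theorem 2 equals $1+(\alpha-1)(1-\lambda H_\alpha)$. Since $H_\alpha$ is continuous and nonincreasing, $\kappa=1$ exactly when $\lambda\le1/H_1$. The quantity $(\alpha-1)H_\alpha/\alpha$ is nondecreasing, by the monotonicity of $\ell^\alpha$ norms. Hence $\kappa=0$ exactly when $\lambda\ge2/H_2$.

When $P_0$ has independent uniform letters, $\beta\sim\lambda\log G$ and $M\ge G\log^2G$, the theorems give the following rates.

| Limit of $\beta/\log_4G$ | Minimax separation |
|---|---|
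| less than 1 | $(G\beta)^{-1/4}$, up to constants |
| between 1 and 2 | $2^{-\beta/2}\,G^{o(1)}$ |
| at least 2 | $G^{-1/2+o(1)}$ |

With known strands, the rate is $G^{-1/2}$ in every row, by the computation in (9) applied to unpooled counts. With unknown strands, (1) alone gives $G^{-1/2}$ when $\|P-\bar P\|$ is bounded away from zero, by Lemma 5. The slow rates thus require both unknown strands and approximate symmetry.

The simulated vertebrate reads of Ren et al. have $c=1$ and $\beta=62$. For $G=3\times10^9$, the scale $(G\beta)^{-1/4}$ is about 80 times $G^{-1/2}$. This comparison ignores the constants in the theorems.

### 3.2 The effect of pooling the two strands

The Markov property gives $P(z)P(\bar v'zv)=\bar P(zv')P(zv)$, and $P(z)=\bar P(z)$. Averaging this identity with the one for $\bar P$ yields
$$a_va_{v'}=s(zv)s(zv')-s(z)s(\bar v'zv).\tag{4}$$
This holds for every palindrome $z$ of length at least $k-1$.

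If $P\ne\bar P$, then $a\ne0$ for every such $z$, because the numbers $P(zv)$ determine $P$. If $s$ were an MC of order at most $|z|$, the right side of (4) would vanish. So the pooled law of an asymmetric chain is not an MC of any order.

Conversely, Section A.1 constructs chains of order $r+1$ whose pooled $k$-word probabilities are exactly those of $P_0$. Pooled counts can therefore both create and conceal dependence.

## 4 Discussion

Near strand symmetry, an unknown strand changes the rate of inference, which no adjustment of the effective coverage can compensate for. Below the Shannon threshold, raising the coverage above one improves the rate by at most a constant factor. At high coverage, longer reads improve the exponent until assembly becomes possible.

The lower bounds remain valid when sequencing errors are applied to the reads, since errors only process the data further. The upper bounds assume error-free reads, homogeneous sampling and a stationary genome. We have not determined the factor $G^{o(1)}$ in Theorem 2. For $\lambda>1/H_1$, we also have no matching bounds when $c\to\infty$ but $M<G\log^2G$.

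# Supplementary Materials

We use three standard facts.

- **Mixing.** Uniformly over $\mathcal P$, events $E,E'$ separated by $t\ge0$ letters satisfy $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le Ce^{-\gamma t}\mathbb P(E)\mathbb P(E')$, by Doeblin's condition. The frequency of a fixed word over $\ell$ positions deviates from its mean by more than $t/\sqrt\ell$ with probability at most $Ce^{-\gamma t^2}$ (Glynn and Ormoneit, 2002).
- **Efron–Stein inequality** (Boucheron et al., 2013). If $Y$ is a function of independent variables and $Y_i$ results from resampling the $i$-th, then $\operatorname{Var}Y\le\frac12\sum_i\mathbb E(Y-Y_i)^2=\sum_i\mathbb E(Y-Y_i)_+^2$.
- **BEST theorem** (van Aardenne-Ehrenfest and de Bruijn, 1951). In a directed multigraph with all in-degrees and out-degrees equal to two, the number of Euler circuits equals the number of spanning trees directed towards a fixed root.

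## A Proof of the lower bounds

### A.1 The alternatives

Let $f_1$ equal $1$ on $A,G$ and $-1$ on $C,T$. Let $f_2$ equal $1$ on $A,T$ and $-1$ on $C,G$. For $k$-words put
$$\chi(w)=f_1(w_1)f_2(w_k)+f_2(w_1)f_1(w_k),\qquad P_\delta(w)=P_0(w)+\delta\chi(w).$$
The function $\chi$ is nonzero, satisfies $\chi(\bar w)=-\chi(w)$, and sums to zero over the first letter and over the last. For small $\delta$, it follows that $P_\delta\in\mathcal P$ has the same $(k-1)$-word probabilities as $P_0$, and that $\bar P_\delta=P_{-\delta}$.

The map
$$P\mapsto P(w)-\frac{P(w_1\cdots w_{k-1})P(w_2\cdots w_k)}{P(w_2\cdots w_{k-1})}$$
is Lipschitz on $\mathcal P$. It vanishes on $\mathcal P_r$ and equals $\delta\chi(w)$ at $P_\delta$. Hence $\operatorname{dist}(P_\delta,\mathcal P_r)\ge\gamma\delta$.

It therefore suffices to show that the total variation (TV) distance between the laws of the data under $P_0$ and $P_\delta$ tends to zero whenever $\delta$ is of smaller order than the claimed bound. All arguments below apply along subsequences.

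The transition probabilities of $P_\delta$ are those of $P_0$ multiplied by $1+\delta g$, where $g=\chi/P_0$ is evaluated at the current $k$-word. Under $P_0$ the successive values $g_j$ are bounded martingale differences. Each letter thus contributes $O(\delta^2)$ to the Kullback–Leibler divergence. In particular, $\delta=o(G^{-1/2})$ is undetectable even from $X$, which proves Theorem 2a when $\kappa=0$.

Start the chain $P_0$ from $z$ and run it for $T$ further letters. Here $T$ is a stopping time, possibly using independent extra randomness, at which the word $x$ obtained again ends with $z$. Its likelihood ratio is
$$L_\delta(x)=\prod_{j\le T}(1+\delta g_j)=\frac{P_\delta(x)/P_\delta(z)}{P_0(x)/P_0(z)}.$$
The second expression shows that $L_\delta(\bar x)=L_{-\delta}(x)$. Write $L_{\pm\delta}=1+\xi\pm\zeta$. Then $\xi(\bar x)=\xi(x)$, $\zeta(\bar x)=-\zeta(x)$ and $\mathbb E\xi=\mathbb E\zeta=0$. Expectations in Section A are under $P_0$.

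**Lemma 1.** *If $h\ge1$, $\mathbb Ee^{T/h}\le2$ and $h\delta^2$ is sufficiently small, then*
$$\|\xi\|_{L^4}\le Ch\delta^2,\qquad\|\zeta\|_{L^4}\le C\sqrt h\,\delta.$$

**Proof of Lemma 1.** For complex $t$ with $|t|\le1$, we have $\mathbb E(|1+tg_j|^8\mid\text{past})\le e^{C_1|t|^2}$ for some $C_1\ge1$. Optional stopping and the Cauchy–Schwarz inequality give
$$\mathbb E|L_t|^4\le\big(\mathbb Ee^{C_1|t|^2T}\big)^{1/2}\le2\qquad\text{when }|t|^2=1/(C_1h).$$
By Cauchy's formula, the coefficient of $t^j$ in $L_t$ has $L^4$ norm at most $2(C_1h)^{j/2}$. Now sum over even $j\ge2$ and over odd $j$. $\square$

### A.2 Proof of Theorem 1b for bounded coverage

Let $G\beta\delta^4\to0$. Extend the genome indefinitely to the right. At each position start an independent Poisson number of reads, with mean $2M/(G-\beta+1)$. Since $M\ge\sqrt G$, at least $M$ of these reads lie in $[1,G]$ with probability tending to one. A random selection of $M$ of them then has the original law.

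Call the interval $(2j\beta,2j\beta+|z|]$, $j\ge1$, a *cut* if it spells $z$ and no read meets it. The events that no read meets these intervals are independent, with probabilities bounded below. So the blocks from one cut to the next, including both cuts and marked with their reads, are i.i.d. They satisfy Lemma 1 with $h=C\beta$.

Under $P_0$, the law of a block is unchanged when it is reverse complemented and its marks are reflected. A block observed only up to this operation has likelihood ratio $1+\xi$. Its conditional orientation probabilities under $P_\delta$ are $\frac12(1\pm\zeta/(1+\xi))$. Since $|\zeta|\le1+\xi$, we have $|\zeta|/(1+\xi)\le|\zeta|+|\xi|$.

The reads can be simulated from three items:

- the marked sequence up to the first cut;
- the next $N=\lceil G/\beta\rceil$ blocks, without their orientations;
- the orientation of the first block that contains position $G$, if there is one.

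The TV distance for these items is at most
$$C\sqrt\beta\,\delta+\big((1+\mathbb E\xi^2)^N-1\big)^{1/2}+\big(N\,\mathbb E(|\zeta|+|\xi|)^4\big)^{1/4}.$$
The last term bounds the expected maximum of $|\zeta|+|\xi|$ over the $N$ blocks. All three terms tend to zero, by Lemma 1 and $N\beta^2\delta^4\to0$. $\square$

### A.3 Rearrangements at repeats

Take $N$ labelled *units*, each with two ends called head and tail. Add two further ends, start and finish. A *wiring* is a perfect matching of all these ends. It is a *tour* if the path from start to finish passes through every unit. A tour $\tau$ is thus an ordering of the units together with orientations $\sigma_i(\tau)=\pm1$.

Fix $K\ge1$ disjoint pairs of units and a set $J$ of unpaired units. For a set $A$ of pairs, let $\tau^A$ be the wiring obtained by exchanging the two tails in each pair of $A$. This defines an action of $(\mathbb Z/2)^K$ on wirings. Put
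$$\mathcal T(\tau)=\{A:\tau^A\text{ is a tour}\},\qquad Z(\tau)=|\mathcal T(\tau)|,\qquad D_A=\sum_{i\in J}\sigma_i(\tau)\sigma_i(\tau^A).$$

**Lemma 2.** *Let $\tau$ be a uniformly random tour.*

*a) For every $\varepsilon>0$, $\ \mathbb P\big(Z\le\varepsilon2^K/\sqrt{4K+1}\big)\le\varepsilon$.*

*b) If $\theta\ge0$ and $u=\theta N/\sqrt K\le1$, then*
$$\mathbb E\sum_{A\in\mathcal T(\tau)}\big(e^{\theta|D_A|}-1\big)\le Cu\,\frac{2^K}{\sqrt K}.$$

**Proof of Lemma 2.** Deleting the unpaired units leaves a uniform tour of $2K$ units, which determines $\mathcal T(\tau)$.

Part a) is a form of the planting argument (see Achlioptas and Coja-Oghlan, 2008). On $2K$ units there are $(4K+1)!!$ wirings and $(4K)!!$ tours, and the ratio of these numbers is at most $\sqrt{4K+1}$. The function $Z$ is constant on each orbit, and tours form a fraction $Z/2^K$ of the orbit. Hence at most $y2^{-K}(4K+1)!!$ tours have $Z\le y$, which gives a).

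For part b), number the paired units $1,\dots,2K$ along $\tau$. The pairs form a uniform perfect matching of these positions, and the orientations are independent fair signs. The paired units separate $2K+1$ *links*, numbered $0,\dots,2K$. Each link is a possibly empty string of unpaired units.

A tour $\tau^A$ has a *pattern* $\omega$, where $\omega_j=+$ if it traverses link $j$ in the same direction as $\tau$, and $\omega_j=-$ otherwise. Always $\omega_0=\omega_{2K}=+$.

*Counting the sets $A$ with a given pattern.* Fix $\omega$ and direct the links accordingly. Call position $i$ a sink if $(\omega_{i-1},\omega_i)=(+,-)$, a source if this is $(-,+)$, and neutral otherwise. There are equally many sinks and sources, say $b$ of each. In a tour with pattern $\omega$, every paired unit joins an incoming link end to an outgoing one.

A pair outside $A$ must therefore consist of two neutral positions. For a pair in $A$, the two link ends at one position are joined to the two at the other by a bijection. This bijection joins left to right if the two units have the same orientation in $\tau$, and left to left otherwise. The bijections are thus independent and uniform. A bijection respects the directions always for a sink and a source, with probability $1/2$ for two neutral positions, and never in the other cases.

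So the sinks must be paired with the sources, and these pairs must lie in $A$. Each neutral pair contributes an expected factor $1+\frac12$. The expected number of sets $A$ that respect the directions is
$$\frac{b!\,(2K-2b-1)!!}{(2K-1)!!}\Big(\frac32\Big)^{K-b}.\tag{5}$$

*The cost of forming a tour.* Let $b\ge1$, join finish to start, and fix all choices at the neutral positions. Following links leads from each outgoing end at a source to an incoming end at a sink. Merge each sink with its partner source, the partners being given by a uniform bijection. This produces a directed graph on $b$ vertices with in-degrees and out-degrees two. For $\tau^A$ to be a tour, the remaining $b$ bijections, which have $2^b$ equally likely values, must form an Euler circuit of this graph.

Fix one source as root. There are $2^{b-1}$ ways to select an outgoing edge at each other source. We claim that each selection is a tree directed to the root with probability $1/b$.

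This is clear for $b=1$. For $b\ge2$, some sink receives no selected edge. With probability $1/b$ its partner is the root, and then the selection is not a tree. Otherwise the merged vertex is a leaf and can be deleted. Induction gives probability $(1-1/b)/(b-1)=1/b$, as claimed.

By the BEST theorem, an Euler circuit arises with probability $2^{b-1}/(b2^b)=1/(2b)$. Thus the expected number of $A\in\mathcal T(\tau)$ with pattern $\omega$ is at most (5) divided by $\max(1,2b)$. This bound depends on $\omega$ only through $b$. Its sum over the $\binom{2K}{2b}$ patterns with $b$ sinks is
$$2^K\pi_b\,\frac{4^b}{\binom{2b}b\max(1,2b)}\le\frac{2^K\pi_b}{\sqrt{\max(1,b)}},\qquad\pi_b=\binom Kb\Big(\frac14\Big)^b\Big(\frac34\Big)^{K-b}.\tag{6}$$
Here we used $\binom{2b}b\ge4^b/(2\sqrt b)$ for $b\ge1$.

*The agreement of the two tours.* The numbers of units of $J$ in the links are independent of the reduced tour. Inserting these units one at a time shows that the numbers follow a Pólya urn. Equivalently, they are multinomial with probabilities equal to the spacings of $2K$ uniform points of $[0,1]$.

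For a uniform pattern with $b$ sinks, the sign changes occur at $2b$ of these points chosen at random. The total length $U$ of the negative spacings is then $\mathrm{Beta}(b,b+1)$, the law of the $b$-th smallest of $2b$ uniform points. The corresponding value of $D_A$ is $D=|J|-2\,\mathrm{Bin}(|J|,U)$.

Hoeffding's inequality gives $\mathbb P(|U-\frac12|>t)\le2e^{-4bt^2}$. For $b\ge K/8$, a second application, with $K\le N$, gives $\mathbb P(|D|>tN)\le4e^{-\gamma Kt^2}$. Hence $\mathbb E(e^{\theta|D|}-1)\le Cu$. By (6), these values of $b$ contribute at most $Cu2^K/\sqrt K$.

For $b<K/8$, use $\sum_{b<K/8}\pi_b\le e^{-K/32}$ and $e^{\theta|D|}-1\le ue^{\sqrt K}$. Their contribution is at most $u2^Ke^{\sqrt K-K/32}\le Cu2^K/\sqrt K$. $\square$

### A.4 A lower bound for the spectrum

An *excursion* is the word from one occurrence of $z$ to the next, including both. Successive excursions are i.i.d. and are glued along $z$. The number of letters that each adds has exponential tails and, by Kac's formula, mean $1/P(z)$.

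We now take a unit to be $h$ successive excursions. Its law under $P_0$ is $p(x)=P_0(x)/P_0(z)=p(\bar x)$. Put
$$\psi(t)=\min(t,t^2),\qquad K_h=\sum_{x:\,|x|\ge\beta}\psi\big(Gp(x)/h\big).$$

**Lemma 3.** *Suppose that $h=O(\log G)$, $K_h\to\infty$ and $G^2\delta^4/K_h\to0$. Then the TV distance between the laws of the spectrum under $P_0$ and $P_\delta$ tends to zero.*

**Proof of Lemma 3.** Since $K_h\le G/h$, we have $Gh\delta^4\to0$. Lemma 1 applies to a unit, with $Ch$ in place of $h$.

*Reduction to independent units.* Let $t_G=\min(G^{3/4},G^{1/4}/\delta)$, so that $t_G/\sqrt G\to\infty$ and $\delta^2t_G\to0$. Put $N=\lfloor(G-t_G)P_0(z)/h\rfloor$. Split the infinite sequence into the part ending with the first $z$, the next $N$ units, and the continuation.

The probability $P_\delta(z)$ is even in $\delta$, so it equals $P_0(z)+O(\delta^2)$. Under both chains, the last unit therefore ends at $G-t_G+O_{\mathbb P}(\sqrt G)$. This lies in $[G-2t_G,G]$ with probability tending to one.

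Modify the alternative by generating the initial part and the continuation from $P_0$. This changes the law of the first $G$ letters by at most $O(\delta+\delta\sqrt{t_G})+o(1)=o(1)$ in TV. Also replace the spectrum by a dummy value if the last unit ends after $G$, at a further cost $o(1)$. The likelihood ratio is now $\prod_{i\le N}L_\delta(x_i)$, where $x_i$ are the units.

*Choosing the pairs.* Fix a representative of each class $\{x,\bar x\}$. Under $P_0$, generate the units by drawing $N$ labelled classes independently, together with an independent uniform tour $\tau$. Unit $i$ spells its representative from head to tail, and $x_i(\tau)$ is the word it spells in the direction of $\tau$.

Let $J$ contain each label independently with probability $1/2$, and define
$$\tilde L(\tau)=\prod_{i\in J}\big(2L_\delta(x_i(\tau))-1\big).$$
Averaging over $J$ recovers the likelihood ratio. The variable $\tilde L$ may be negative, but it does not involve the units outside $J$.

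Among the units outside $J$ of length at least $\beta$, use a fixed rule to form as many disjoint pairs of equal class as possible. Let $K$ be the number of pairs. A binomial variable $B$ with at least two trials satisfies
$$\mathbb E\lfloor B/2\rfloor\ge\tfrac13\mathbb E[B\mathbf 1\{B\ge2\}]\ge\gamma\psi(\mathbb EB).$$
Hence $\mathbb EK\ge\gamma K_h$. Resampling one unit and its membership of $J$ lowers $K$ by at most one, and only if that unit is paired. The Efron–Stein inequality gives $\operatorname{Var}K\le2\mathbb EK$.

Fix $\varepsilon>0$. By these bounds and Lemma 2a, the event
$$\mathcal E=\big\{K\ge\tfrac12\mathbb EK,\ \ Z>\varepsilon2^K/\sqrt{4K+1}\big\}$$
has probability at least $1-\varepsilon-o(1)$.

*Invariance of the spectrum.* Call a link together with its adjoining paired units a *piece*. The first and last pieces extend to the ends of the genome. Consecutive pieces overlap in a paired unit, which has at least $\beta$ letters. So the spectrum of the genome is the sum of the spectra of the pieces, minus the spectra of the paired units.

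Exchanging the tails of two equal units preserves every piece up to reverse complementation. It also preserves the total length of the units. All tours in one orbit therefore give the same spectrum.

*The second moment.* Condition on the classes, $J$, the initial part, the continuation and the orbit of $\tau$. These determine the spectrum and $\mathcal E$. The conditional expectation of $\tilde L(\tau)$ is
$$W=\frac1Z\sum_{A\in\mathcal T(\tau)}\tilde L(\tau^A).$$
The likelihood ratio of the spectrum is a conditional expectation of $W$. By Jensen's inequality, the TV distance is at most $\mathbb E(1-W)_+$.

Now condition instead on $J$, on the classes outside $J$, and on all of $\tau$ except the orientations of the units in $J$. This determines $\mathcal E$, $\mathcal T(\tau)$ and the products $\sigma_i(\tau)\sigma_i(\tau^A)$ for $i\in J$. The words $x_i(\tau)$, $i\in J$, remain independent with law $p$.

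Under this conditioning $\tilde L(\tau)$ has mean one. Put $\theta=4\mathbb E\zeta^2=O(h\delta^2)$. Since $\mathbb E\xi\zeta=0$ by symmetry, the conditional mean of $\tilde L(\tau)\tilde L(\tau^A)$ is
$$\prod_{i\in J}\big(1+4\mathbb E\xi^2+\theta\sigma_i(\tau)\sigma_i(\tau^A)\big)\le\exp\big(CNh^2\delta^4+\theta D_A\big).$$
Here $Nh^2\delta^4\to0$. On $\mathcal E$ we have $\theta N/\sqrt K\le CG\delta^2/\sqrt{K_h}\to0$. Using $\mathbb E[W^2\mathbf 1_{\mathcal E}]=\mathbb E[\tilde L(\tau)W\mathbf 1_{\mathcal E}]$, the lower bound on $Z$ and Lemma 2b, we obtain
$$\mathbb E[W^2\mathbf 1_{\mathcal E}]\le e^{o(1)}\,\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}Z\sum_{A\in\mathcal T(\tau)}e^{\theta|D_A|}\Big]\le\mathbb P(\mathcal E)+o(1).$$
Also $\mathbb E[W\mathbf 1_{\mathcal E}]=\mathbb P(\mathcal E)$. Hence $\mathbb E[(W-1)^2\mathbf 1_{\mathcal E}]\to0$.

Outside $\mathcal E$ we use $(1-W)_+\le1+W_-$. Since $(1-2L_\delta)_+\le16(L_\delta-1)^4$, Lemma 1 gives
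$$2\mathbb EW_-\le\mathbb E|\tilde L|-1=\big(1+\mathbb E(1-2L_\delta)_+\big)^N-1\le e^{CNh^2\delta^4}-1\to0.$$
Thus $\limsup\mathbb E(1-W)_+\le\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

### A.5 Proof of Theorem 1b for short reads and of Theorem 2a

For case (ii) of Theorem 1b, Lemma 3 shows that it suffices to find $h=O(\beta)$ with $K_h\ge\gamma G/\beta$. By passing to subsequences, we may assume that $\beta$ is constant or tends to infinity.

If $\beta$ is constant, take $h=\beta$. Any one fixed unit then contributes at least $\gamma G$ to $K_h$.

If $\beta\to\infty$, take $h=\lceil(1+\eta/2)P_0(z)\beta\rceil$. By the law of large numbers, a random unit satisfies $|x|/\beta\to1+\eta/2$ and $-\log p(x)/|x|\to H_1$ in probability. Since $(1+\eta/2)(1-\eta)<1$, with probability tending to one we have both $|x|\ge\beta$ and $Gp(x)/h\ge1$. So $K_h\ge(1-o(1))G/h$. This completes the proof of Theorem 1b.

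For Theorem 2a, let $f(\alpha)=\alpha+\lambda\phi(\alpha)$ and $\kappa_0=\min_{[1,2]}f$. Then $\kappa=\max(0,\kappa_0)$.

**Lemma 4.** *If $n/\log G\to\lambda$, then $\sum_{|w|=n}\psi(GP_0(w))=G^{\kappa_0+o(1)}$.*

**Proof of Lemma 4.** Let $\alpha$ minimize $f$ on $[1,2]$, and put $t_w=GP_0(w)$. Then $\sum_wt_w^\alpha=G^{\kappa_0+o(1)}$. The inequality $\psi(t)\le t^\alpha$ gives the upper bound.

Draw $w$ with probability proportional to $t_w^\alpha$. Chernoff's bound and the differentiability of $\phi$ give $\log t_w/\log G\to f'(\alpha)$ in probability. If $f'(\alpha)>0$ then $\alpha=1$, and if $f'(\alpha)<0$ then $\alpha=2$. In these cases, and also when $f'(\alpha)=0$, we have $\psi(t_w)/t_w^\alpha\ge G^{-o(1)}$ with probability tending to one. Taking expectations gives the lower bound. $\square$

Now let $\kappa>0$. For each $\beta$-word $w$, the word $zwz$ is a unit for some $h\le\beta+|z|$, and $p(zwz)\ge\gamma P_0(w)$. Since $\psi(t/h)\ge\psi(t)/h^2$, one of these values of $h$ satisfies
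$$K_h\ge\gamma\beta^{-3}\sum_{|w|=\beta}\psi(GP_0(w))=G^{\kappa-o(1)}.$$
Lemma 3 gives Theorem 2a. $\square$

## B Proof of the upper bounds

### B.1 Two preliminary lemmas

For $P,Q\in\mathcal P$ put
$$R=\max(\|a_P\|,\|a_Q\|),\qquad\Delta=\min(\|a_P-a_Q\|,\|a_P+a_Q\|)\le2R.$$

**Lemma 5.** *We have $\|P-\bar P\|\le C\|a_P\|$, and*
$$\rho(P,Q)\le C(\|s_P-s_Q\|+\Delta),\tag{7}$$
$$R\Delta\le\sqrt2\,\|a_Pa_P^T-a_Qa_Q^T\|\le C\|s_P-s_Q\|.\tag{8}$$

**Proof of Lemma 5.** The transition probabilities of $P$ are ratios of sums of the numbers $P(zv)=s(zv)+a_v$, which are bounded below. So $P$ is a Lipschitz function of $(s,a)$. The chain $\bar P$ corresponds to $(s,-a)$. This gives the first claim and (7).

Put $x=a_P-a_Q$ and $y=a_P+a_Q$. The matrix in (8) is $\frac12(xy^T+yx^T)$, whose norm is at least $\|x\|\|y\|/\sqrt2$. Moreover $\max(\|x\|,\|y\|)\ge R$. The last inequality in (8) follows from (4). $\square$

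For a word $u$ let $\vartheta(u)=(P(u)-P(\bar u))/(P(u)+P(\bar u))$.

**Lemma 6.** *Uniformly in $P\in\mathcal P$ and $\ell\ge2k$, words drawn from $P$ satisfy:*

*a) $\|\mathbb E\Phi-P(z)^3aa^T\|\le Ce^{-\gamma\ell}\|a\|^2$;*

*b) $\mathbb P(\|F\|>\|a\|+t/\sqrt\ell)\le Ce^{-\gamma t^2}$ for $t\ge0$;*

*c) $\mathbb E\|\vartheta F\|^4\le C\|a\|^4$.*

**Proof of Lemma 6.** Let $\mu(P)=\mathbb EF$. The Markov property at the middle copy of $z$ gives $\mathbb E\Phi=\mu\mu^T/P(z)$.

Let $\Pi$ be the transition matrix on $(k-1)$-words, and let $\Pi_\infty$ be the limit of its powers. The matrix $\Pi^t-\Pi_\infty=(\Pi-\Pi_\infty)^t$ is uniformly $O(e^{-\gamma t})$. By the product rule, so is its derivative in $P$.

The words counted by $F$ lie at least $\lfloor\ell/4\rfloor$ letters from both ends of $u$. It follows that $\mu(P)-P(z)^2a_P$ has Lipschitz constant $O(e^{-\gamma\ell})$ on $\mathcal P$. This function changes sign under $P\mapsto\bar P$. Its norm is therefore at most $Ce^{-\gamma\ell}\|P-\bar P\|\le Ce^{-\gamma\ell}\|a\|$, which proves a).

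Part b) is the concentration bound for word frequencies.

For c), if $\ell\|a\|^2\ge1$, use b) and $|\vartheta|\le1$. Otherwise use $|\vartheta(u)|\le|\log(P(u)/\bar P(u))|$. This logarithm is a sum of $O(\ell)$ terms, each of size $O(\|a\|)$ and with conditional mean $O(\|a\|^2)$. By Azuma's inequality its $L^8$ norm is $O(\sqrt\ell\|a\|)$. By b), the $L^8$ norm of $F$ is $O(\ell^{-1/2})$. The Cauchy–Schwarz inequality finishes the proof. $\square$

### B.2 Proof of Theorem 1a

Given the read positions, $\hat s$ is a weighted average over genome positions, with mean $s$. By mixing, its variance is at most $C$ times the sum of the squared weights. Averaging over the positions gives
$$\mathbb E\|\hat s-s\|^2\le C\Big(\frac1{M\beta}+\frac1G\Big)\le\frac CG.\tag{9}$$

Given the positions and strands, $\hat T$ is an average of $\Phi$ over $M$ intervals of the genome, with mean $\mathbb E\Phi$. Lemma 6b gives $\mathbb E\|\Phi\|^2\le C(\|a\|^2+1/\beta)^2$. Covariances decay exponentially in the gap between two intervals, so
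$$\mathbb E\|\hat T-\mathbb E\Phi\|^2\le C\Big(\frac1M+\frac\beta G\Big)\Big(\|a\|^2+\frac1\beta\Big)^2\le\frac C\beta\big(\|a\|^2+G^{-1/2}\big)^2.$$
The last step uses $c\ge1$ and $\beta\le\sqrt G$. By Lemma 6a and Chebyshev's inequality, $P$ itself satisfies (1) and (2) with probability at least $0.9$ when $C_0$ is large.

On that event, let $Q$ be any solution. We have $|P(z)-Q(z)|\le CG^{-1/2}$, because $P(z)=s_P(z)$. Together with (1), (2) and (8), this gives
$$R\Delta\le CG^{-1/2},\qquad R\Delta\le C\beta^{-1/2}(R^2+G^{-1/2}).$$
If $R=0$ then $\Delta=0$. Otherwise multiply the second inequality by $\Delta/R\le2$ and use the first:
$$\Delta^2\le C\beta^{-1/2}(R\Delta+2G^{-1/2})\le C(G\beta)^{-1/2}.$$
Now (7) proves the claim. $\square$

### B.3 Proof of Theorem 2b

If $\kappa=1$, Theorem 1a suffices. Assume that $\kappa<1$.

**Lemma 7.** *Under the assumptions of Theorem 2b, the following hold uniformly in $P\in\mathcal N$ and $\ell\in[\log^2G,\Lambda]$.*

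*a) $\|\mathbb E\hat T_\ell-P(z)^3aa^T\|\le G^{o(1)}\|a\|^2\sqrt{\ell/\Lambda}$.*

*b) $\mathbb E\|\hat T_\ell-\mathbb E\hat T_\ell\|^2\le G^{o(1)}(\ell/G)(\|a\|^2+1/\ell)^2$.*

*c) There is a function of the reads that returns all the $\hat T_\ell$ with probability tending to one.*

**Proof of Lemma 7.** The transition probabilities of $P$ and $\bar P$ are within a factor $1+O(1/\log G)$ of those of $P_0$, and $n=O(\log G)$. Consider any chain that starts like $P$ and uses the transitions of $P$ or of $\bar P$ at each step. For $|w|\le n$ it satisfies
$$\gamma P_0(w)\le\mathbb P(\text{the next letters spell }w\mid\text{past})\le CP_0(w).\tag{10}$$
We also use $P_0(\bar w)=P_0(w)$ and $P_0(w)P_0(w')\le CP_0(ww')$.

*Part a).* Fix a window, and let $B$ be the event that it is framed but not clean. Condition on its being framed, on the letters outside it, and on the classes $\{u,\bar u\}$ and $\{u',\bar u'\}$ of its halves. This determines $B$. By the Markov property the two orientations are independent, and $F(u)$ has conditional mean $\vartheta(u)F(u)$. Hölder's inequality and Lemma 6c give
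$$\|\mathbb E[\Phi\mathbf 1_B]\|\le\mathbb E\big[\|\vartheta F(u)\|\,\|\vartheta F(u')\|\,\mathbf 1_B\big]\le C\|a\|^2\,\mathbb P(B)^{1/2}.\tag{11}$$

On sequences in which the window is framed, each variant has the same probabilities as a chain that uses the transitions of $\bar P$ inside the reversed halves. So (10) applies. An $n$-word at a fixed position can have $\nu>1$ in three ways.

1. It recurs, on either strand, at a disjoint position. By Lemma 4, this has probability at most $C\sum_w\min\{P_0(w),GP_0(w)^2\}\le G^{\kappa-1+o(1)}$.
2. It recurs on the same strand at an overlapping position. For each shift, the later copy is determined by the letters before it. The probability is at most $Cn\max_wP_0(w)\le e^{-nH_2/2+o(n)}$.
3. Its reverse complement occurs at the same or an overlapping position. The two copies then cover a palindrome, whose centre is $x\bar x$ with $|x|=\lfloor n/2\rfloor$. The probability is at most $Cn\sum_xP_0(x)^2=e^{-nH_2/2+o(n)}$.

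For the minimizing $\alpha$ of Lemma 4,
$$e^{-nH_2/2+o(n)}=\Big(\sum_{|w|=n}P_0(w)^2\Big)^{1/2}\le\Big(\sum_{|w|=n}P_0(w)^\alpha\Big)^{1/\alpha}=G^{\kappa_0/\alpha-1+o(1)}\le G^{\kappa-1+o(1)}.$$
Summing over the four variants and the $O(\ell)$ positions gives $\mathbb P(B)\le G^{o(1)}\ell/\Lambda$. With (11) and Lemma 6a, this proves a).

*Part b).* Call an $n$-word *rare* if $P_0(w)<\log^3G/G$. Outside an event of probability $O(G^{-10})$, two properties hold. First, every window has $\|\Phi\|\le C(\|a\|^2+\log^2G/\ell)$, by Lemma 6b. Second, every $n$-word that is not rare occurs in both the first and the last quarter of $X$. This follows from (10), applied to disjoint $n$-words, and a union bound over the $4^n=G^{O(1)}$ words.

Generate $X$ letter by letter from independent uniform variables $U_j$, with $X_j=A$ whenever $U_j\le p_*$. Resample one block of $\ell$ consecutive variables to obtain $X'$. After the block, the two sequences agree once $k-1$ consecutive letters have been forced to be $A$.

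So, except with probability $O(G^{-10})$, all changed $n$-words lie in a fixed interval $I$ of length at most $4\ell$, and both sequences have the two properties above. Call a window *distant* if its extension is disjoint from $I$. Only $O(\ell)$ windows are not distant.

A distant window has the same value of $\Phi$ in both sequences. Suppose that it is clean in $X'$ but not in $X$. Then some $n$-word that meets it in a variant also occurs inside $I$ in $X$, on one of the strands. This word does not occur in $X'$ away from the window. The window misses the first or the last quarter, so the word is rare.

Let $V(X)$ count the distant framed windows having a variant in which a rare word meets the window and also occurs inside $I$, on either strand. At most $V(X)+V(X')$ distant windows change status. We claim that
$$\mathbb EV(X)^2\le\ell^2G^{o(1)}.\tag{12}$$

Fix the variant, the offset of the word from the window, and the strand of the occurrence in $I$. There are $O(\ell)$ choices. Reversing a half only affects the letters between its copies of $z$. So, for the window at $i$, the word is read from $X$ at the positions $i+S$, where $S$ is a fixed set of $n$ positions. This set consists of boundedly many intervals, each read directly or as a reverse complement.

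Since $|S-S|\le n^2$, we can colour the windows with $n^2$ colours so that equal colours give disjoint translates of $S$. Colour the starting positions $j$ of the $n$-words in $I$ by their residues modulo $n$. Fix one colour of each kind. Let $V'$ count the pairs $(i,j)$ of these colours, with $i$ distant, that carry matching rare words.

All distinct position sets involved are now disjoint. Put $q_m=\sum_{w\text{ rare}}P_0(w)^m$. Distinguishing whether two pairs share both indices, one index or none, (10) gives
$$\mathbb EV'^2\le C\big(G\ell q_2+G^2\ell q_3+(G\ell q_2)^2\big).$$
Lemma 4 gives $q_2\le G^{\kappa-2+o(1)}$, and $q_3\le q_2\log^3G/G$. As $\ell\le\Lambda$, we get $\mathbb EV'^2\le G^{o(1)}$. Minkowski's inequality over the $O(\ell n^3)$ choices proves (12).

Since $\Phi$ is bounded, the exceptional event is negligible, and
$$\mathbb E\|\hat T_\ell(X)-\hat T_\ell(X')\|^2\le G^{o(1)}(\ell/G)^2(\|a\|^2+1/\ell)^2.$$
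The Efron–Stein inequality over $\lceil G/\ell\rceil$ blocks proves b).

*Part c).* The number of reads equal to a $\beta$-word $y$ is binomial with mean $M\nu(y)/(2(G-\beta+1))$. Since $M\ge G\log^2G$, Chernoff's bound shows that thresholding recovers $\min(\nu(y),2)$ for all $y$, with probability tending to one.

For an $n$-word $w$,
$$\nu(w)=\max\Big\{\sum_{x\in\mathcal A}\nu(wx),\ \sum_{x\in\mathcal A}\nu(xw)\Big\},$$
unless $w$ both begins a strand and ends a strand. That exception requires the first and last $n$-words of $X$ to be equal, or one of them to be a palindrome. By (10) it has probability $o(1)$. So we also recover $\min(\nu(w),2)$ for all $n$-words.

Consider a word whose $\beta$-subwords all have $\nu\ge1$ and whose $n$-subwords all have $\nu=1$. Consecutive $\beta$-subwords share an $n$-word with a unique location, so the whole word occurs exactly once in $X$ or $\bar X$. We can therefore list, up to reverse complementation, the extensions of all windows whose $n$-words have $\nu=1$.

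For such a window, the $n$-words that occur elsewhere on either strand are those with $\nu\ge1$, apart from its own $n$-words and their reverse complements. This suffices to check all four variants. Neither cleanliness nor $\Phi$ depends on the strand, which proves c). $\square$

There are $O(\log G)$ scales in (3). By Lemma 7, (9) and Chebyshev's inequality, $P$ satisfies (1) and (3) with probability at least $0.9$ for large $G$, and the statistics are computed correctly. On that event, any solution $Q$ satisfies
$$R\Delta\le CG^{-1/2},\qquad R\Delta\le CG^\varepsilon\Big(R^2\sqrt{\ell/\Lambda}+(G\ell)^{-1/2}\Big)\tag{13}$$
at every scale, as in Section B.2.

Put $\delta_0=(G\Lambda)^{-1/4}$. If $R\le\delta_0$, then $\Delta\le2\delta_0$. Otherwise let $\ell_*=\Lambda\delta_0^2/R^2<\Lambda$.

- If $\ell_*\ge2\log^2G$, take a scale in $[\ell_*/2,\ell_*]$. The second inequality in (13) gives $\Delta\le CG^\varepsilon\delta_0$.
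- If $\ell_*<2\log^2G$, then $R\ge\gamma\delta_0\sqrt\Lambda/\log G$. The first inequality gives $\Delta\le C\delta_0\log G$.

By (7), in every case $\rho(P,Q)\le CG^{-1/2+\kappa/4+\varepsilon}$. Since $\varepsilon>0$ was arbitrary, Theorem 2b follows. $\square$
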